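# A Sixth-Root Law for Graphically Unimodal Bandits on Rapidly Mixing Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter that learns its channel, rate and other parameters from acknowledgements faces a bandit problem whose mean reward is often unimodal on a graph of decisions. The asymptotic regret of this problem involves only the neighbors of the best decision. We study what it costs to find that decision in the first place. Suppose that there are $n$ decisions, the maximum degree is $\gamma$, rewards lie in $[0,1]$, and every suboptimal decision has a neighbor that is better by at least $\delta$. Let
$$H=\delta^{-2}\max\big\{\gamma,\ \min\{\gamma^{1/2}n^{1/4},\ \gamma^{5/6}n^{1/6},\ \gamma/\delta\}\big\}.$$
We give an algorithm that works on any directed graph and does not know $\delta$. It identifies the best decision in $\tilde O(H)$ rounds. Over a known horizon $T$, its regret is $\tilde O(\min\{T',\sqrt{nT'}\})$, where $T'=\min\{T,H\}$. We prove that both bounds are optimal up to polylogarithmic factors on every connected regular undirected graph with polylogarithmic mixing time $\tau$, provided that $n\ge10$ and $\delta\le 1/(8\tau)$. These graphs include expanders, hypercubes and Hamming graphs. On a bounded-degree expander with $\delta\le n^{-1/6}$, identification therefore takes $\tilde\Theta(n^{1/6}/\delta^2)$ rounds, although noiseless local search takes $\tilde\Theta(n^{1/2})$ queries.

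## I. Introduction

A radio link has several parameters to set for each packet, such as the channel, the coding rate and the MIMO mode. The number of combinations grows quickly, and often the only feedback is whether the packet arrived. Testing every combination is then too slow.

Combes and Proutiere [1] proposed to organize the decisions as the vertices of a directed graph on which the throughput has a single local maximum. This property is called *graphical unimodality*. As the horizon $T$ tends to infinity, only the neighbors of the best decision need to be explored on the order of $\log T$ times [1], [2]. The leading term of the regret thus depends on the degree of the graph and not on its size. Accordingly, [1] recommends building a minimal graph that makes the throughput unimodal, and suggests doing so for larger decision sets such as (channel, mode, rate) triplets.

The asymptotic theory measures the cost of *certifying* the best decision. It does not measure the cost of *finding* it, which appears only as a remainder term. A link whose environment changes pays this second cost again after every large change. So it matters how the cost grows with the number of decisions.

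Let $n$ be the number of decisions and $\gamma$ the degree, and suppose that every suboptimal decision has a neighbor that is better by $\delta$. Up to logarithms, there are three immediate bounds on the time needed to find the best decision:

- measuring all decisions takes $n/\delta^2$ rounds;
- climbing from neighbor to neighbor takes $\gamma/\delta^3$ rounds;
- running Aldous's local search [8] and averaging each of its queries takes $\sqrt{n\gamma}/\delta^2$ rounds.

Without noise, Aldous's method is essentially optimal on expanders and hypercubes [8]–[11]. One might therefore expect the smallest of the three bounds to be the truth on these graphs. We show that it can be too large by a polynomial factor, and we determine the correct order.

*Contributions.*

- We prove lower bounds on the identification time and on the regret for every connected regular undirected graph with $n\ge 10$, when $\delta\le1/(8\tau)$ and $\tau$ is the mixing time (Theorem 1). The lower bound on the identification time is $H/\tau^5$ up to a constant.
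- We give an algorithm that attains $H$ up to logarithmic factors on every directed graph, without knowing $\delta$ (Theorem 2).
- For $\delta$ below an inverse polylogarithm of $n$, this determines the minimax regret up to polylogarithmic factors, jointly in $n$, $\gamma$, $\delta$ and $T$. It does so on each rapidly mixing regular graph, and in the worst case over graphs of given size and degree at least 3 (Corollaries 1 and 2). The regret follows the curve of an unstructured bandit until time $H$. After that it grows only polylogarithmically.

*Paper organization.* Section II reviews earlier work. Sections III and IV define the model and the performance criteria. Section V states the lower bounds and Section VI presents the algorithm. Section VII treats specific graphs. The two theorems are proved in the appendix.

## II. Related work

Yu and Mannor [3] studied unimodal bandits on graphs by means of line searches. Their method needs the rewards to be unimodal along the paths that it searches, which the definition used here does not guarantee. We use the definition of [1], [2].

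The closest earlier result is the finite-time analysis of OSUB in [2], which has the same separation parameter $\delta$. It allows $O(\delta^{-2})$ plays of every arm that is not adjacent to the best one, and so leaves a remainder of order $n/\delta^2$. Other asymptotically optimal algorithms are given in [4]–[6]. Best-arm identification on a line is studied in [7]. To our knowledge, the joint dependence on the size and the degree of the graph had not been determined.

Without noise, the problem is local search in the query model. Aldous [8] analyzed steepest ascent started from the best of a random sample, which takes $O(\sqrt{n\gamma})$ queries. He also introduced lower bounds based on a hidden random walk. These were sharpened for the hypercube by Aaronson [9] and Zhang [10]. They were extended to expanders by Brânzei, Choo and Recker [11], and related to mixing times in [12]. A recent account is given in [13].

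We borrow the random start and the hidden walk from this literature. With noise, however, the price of a query depends on its precision. A bare hidden walk stands far above its surroundings and is cheap to follow, so the noiseless hard instances do not yield our bounds.

Three further ideas come from elsewhere. Our pruning phase is successive elimination [14]. Lemma 1 uses a multiplicative change of measure in Hellinger distance, as in [15]. Arguments that limit progress along a hidden chain are also used in stochastic optimization [16].

## III. Models

### A. Decisions and rewards

Let $G=(V,E)$ be a known directed graph without loops. It has $n\ge2$ vertices, called *arms*, and maximum out-degree $\gamma\ge1$. The set of out-neighbors of $v$ is $\mathcal N(v)$. An undirected edge counts as two directed edges.

In each round the learner plays an arm $v$ and observes an independent reward in $[0,1]$. Its law depends only on $v$ and has unknown mean $\mu(v)$. In the model of [1], an arm is a (channel, rate) pair. Its reward is the rate divided by the largest rate if the packet is received, and zero otherwise.

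### B. Structural properties

For $0<\delta\le1$, let $\mathcal U_G(\delta)$ be the set of vectors $\mu\in[0,1]^V$ for which some arm $v^\star$ satisfies
$$\forall v\ne v^\star,\quad \exists v'\in\mathcal N(v):\quad \mu(v')\ge\mu(v)+\delta .$$
Following such neighbors leads from any arm to $v^\star$. Hence $v^\star$ is the unique best arm, and the gap $\Delta(v)=\mu(v^\star)-\mu(v)$ is at least $\delta$ for all $v\neq v^\star$. Every graphically unimodal vector in the sense of [1] lies in $\mathcal U_G(\delta)$ for some $\delta>0$.

### C. Mixing time

The lower bounds concern connected, undirected, $\gamma$-regular graphs. Let $P$ be the transition matrix of the simple random walk. We define the mixing time $\tau$ as the smallest integer such that
$$\tau\ge\max\{\operatorname{diam}(G),\log n\}\qquad\text{and}\qquad P^\tau(x,y)\le 3/n\quad\text{for all }x,y. \tag{1}$$

Bipartite graphs are allowed. Suppose that all eigenvalues of $P$ other than $\pm1$ have modulus at most $1-\rho$. The spectral decomposition then gives
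$$P^t(x,y)\le \frac2n+e^{-\rho t},\qquad P^t(x,y)+P^{t+1}(x,y)\ge \frac2n-2e^{-\rho t}.$$
The second inequality bounds the diameter, so $\tau=O(\rho^{-1}\log n)$.

## IV. Objectives

The *identification time* $T^\star(G,\delta)$ is the least $t$ such that some algorithm, after $t$ rounds, names $v^\star$ with probability at least $3/4$ on every instance with means in $\mathcal U_G(\delta)$.

The regret of an algorithm $\pi$ that plays $v_1,\dots,v_T$ is $R^\pi(T)=\mathbb E\sum_{s=1}^T\Delta(v_s)$. The *minimax regret* $R^\star(G,\delta,T)$ is the infimum over $\pi$ of its supremum over the same instances.

Both quantities will be expressed through
$$\ell(\delta)=\max\Big\{1,\ \min\Big\{\Big(\frac n{\gamma^2}\Big)^{1/4},\ \Big(\frac n\gamma\Big)^{1/6},\ \frac1\delta\Big\}\Big\},\qquad H(\delta)=\frac{\gamma\,\ell(\delta)}{\delta^2}. \tag{2}$$
Comparing one arm with all its neighbors takes about $\gamma/\delta^2$ rounds. Thus $\ell$ is the cost of the search, counted in such comparisons. We also write
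$$\psi_n(t)=\min\{t,\sqrt{nt}\}.$$
This is the order of the minimax regret over $t$ rounds for $n$ arms with no structure [17]. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$, $\log(1/\delta)$ and, for regret, $\log T$.

## V. Regret Lower Bounds

**Theorem 1.** *Let $G$ be a connected, undirected, $\gamma$-regular graph with $n\ge10$ vertices and mixing time $\tau$. Let $\delta\le 1/(8\tau)$, and set $T_0=10^{-6}H(\delta)/\tau^5$. Then, for all $T\ge1$,*
$$T^\star(G,\delta)\ge T_0,\qquad R^\star(G,\delta,T)\ge\frac1{400}\,\psi_n(\min\{T,T_0\}).$$
*Both bounds hold with Bernoulli rewards, and for algorithms that know $\delta$.*

The idea is easiest to see for bounded degree, ignoring powers of $\tau$. The best arm lies at the end of a hidden path with $L$ stages. At each stage we attach $L^2$ short random walks as decoys, and only one of them continues. The whole structure rises about $L\delta$ above the rest of the graph.

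A learner can choose the right branch by precise measurements, at a cost of $\delta^{-2}$ per stage. It can instead look beyond the end of each decoy at precision $L\delta$, which also costs $L^2(L\delta)^{-2}=\delta^{-2}$ per stage. Finally, it can try to hit the $L^3$ arms of the structure at random, at a cost of $(n/L^3)(L\delta)^{-2}$. All three totals equal $L/\delta^2$ when $L=n^{1/6}$. The proof shows that no adaptive strategy does substantially better.

## VI. Algorithms

### A. Measurements and steps

Fix the horizon $T$ and let $\lambda=\log(4T)$. To *measure* an arm at precision $\varepsilon$ means to play it $\lceil\lambda/\varepsilon^2\rceil$ times and to take the average of these rewards as its estimate.

The algorithm keeps a set $A$ of active arms, a guess $\eta$ for $\delta$, and a current arm $x$. A *step* with candidate set $W$ measures $x$ and the arms of $W$ at precision $\eta/5$. If the largest estimate in $W$ exceeds that of $x$ by at least $3\eta/5$, then $x$ moves to the corresponding arm. Otherwise, or if $W$ is empty, the step *fails*. A *plain step* uses $W=\mathcal N(x)\cap A$. Ties are broken arbitrarily.

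### B. The Multi-Precision Search algorithm

---

**Algorithm 1: MPS**

Set $A=V$ and $\kappa=0$, and let $z$ be any arm. For $\eta=1,\frac12,\frac14,\dots$, make the following *attempt*, with $\ell=\ell(\eta)$ and $\varepsilon=\ell\eta$. Whenever a step fails, go to phase 6. Stop when $T$ rounds have been used.

1. *Prune.* While $n4^{\kappa+1}\le H(\eta)$, do the following. Increase $\kappa$ by one and measure every arm of $A$ at precision $2^{-\kappa}$. Let $z$ be the arm with the largest estimate. Delete from $A$ the arms whose estimate is more than $6\cdot2^{-\kappa}$ below that of $z$.

2. *Direct climb.* If $\ell=1/\eta$, set $x=z$ and take plain steps until one fails.

3. *Sample.* Draw $\lceil2\lambda\gamma\ell^3\rceil$ arms from $V$, independently and uniformly. Measure $z$ and the drawn arms that lie in $A$ at precision $\varepsilon$. Let $x$ be the arm with the largest estimate, and let $y$ be that estimate.

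4. *Climb.* Take $\lceil25\ell\rceil$ plain steps.

5. If $n\le\gamma^2\ell^4$, do (a). Otherwise do (b).

   (a) *Screen.* Repeat the following until a step fails. Let $i$ be the number of moves since phase 3, and set $\varepsilon_i=i\eta/25$. Measure the arms of $\mathcal N(x)\cap A$ at precision $\varepsilon_i$. Take a step whose candidates are those with estimate above $y+2\varepsilon_i$. Within this phase, the estimates made inside steps are stored and reused, so that steps measure each arm at most once.

   (b) *Flood.* Measure $x$ at precision $\varepsilon$ and mark it. As long as a marked arm has an out-neighbor in $A$ not yet measured in this phase, measure that neighbor at precision $\varepsilon$, and mark it if its estimate exceeds $y+2\varepsilon$. Then move $x$ to the marked arm with the largest estimate and take $\lceil10\ell\rceil$ plain steps.

6. *Certify.* Measure $x$ and the arms of $\mathcal N(x)\cap A$ at precision $\eta/5$. If the estimate of $x$ exceeds each of the others by at least $3\eta/5$, commit to $x$ for all remaining rounds. Otherwise start the next attempt.

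---

A coarse random sample locates a level above which there are few arms. A short precise climb then lifts the current arm well above that level. From there, cheap measurements are enough to tell the few high arms from all the others. Pruning serves only to lower the regret of each round spent on the search.

**Theorem 2.** *There is an absolute constant $c$ such that the following holds for every directed graph $G$, every $T\ge1$, and every instance with rewards in $[0,1]$ and means in $\mathcal U_G(\delta)$. With probability at least $1-1/(4T)$, MPS spends at most $c\lambda^2H(\delta)$ rounds uncommitted, and commits to no arm other than $v^\star$. Moreover,*
$$R^{\mathrm{MPS}}(T)\le c\,\log^2(4T)\ \psi_n(\min\{T,H(\delta)\}).$$
*In particular, $T^\star(G,\delta)=O\big(H(\delta)\log^2(4H(\delta))\big)$.*

MPS needs only $n$, $\gamma$, $T$, uniform samples from $V$, and the lists of out-neighbors. It solves no optimization problem. Its bound carries a factor $\log^2T$, so it does not recover the asymptotic constant of [1], [2] when $T\to\infty$ on a fixed instance.

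## VII. Examples of Graphs

Theorems 1 and 2 immediately give the following.

**Corollary 1.** *Consider connected regular undirected graphs with $n\ge10$ and $\tau\le(\log n)^{O(1)}$, and let $\delta\le1/(8\tau)$. Then*
$$T^\star(G,\delta)=\tilde\Theta(H(\delta)),\qquad R^\star(G,\delta,T)=\tilde\Theta\big(\psi_n(\min\{T,H(\delta)\})\big).$$

### A. Expanders

For regular graphs of bounded degree with $\rho$ bounded below, $\tau=O(\log n)$. For $\delta\le1/(8\tau)$, the orders up to polylogarithmic factors are as follows.

| Separation | Identification time | Minimax regret for $T\ge H(\delta)$ |
|---|---|---|
| $\delta\ge n^{-1/6}$ | $\delta^{-3}$ | $\delta^{-3}$ |
| $n^{-5/12}\le\delta\le n^{-1/6}$ | $n^{1/6}\delta^{-2}$ | $n^{1/6}\delta^{-2}$ |
| $\delta\le n^{-5/12}$ | $n^{1/6}\delta^{-2}$ | $n^{7/12}\delta^{-1}$ |

### B. Changing one parameter at a time

Suppose that a link has $p$ parameters with $q$ values each, and that any suboptimal setting can be improved by changing a single parameter. The corresponding graph is the Hamming graph, with $n=q^p$ and $\gamma=p(q-1)$. The eigenvalues of $P$ are $1-jq/(p(q-1))$ for $0\le j\le p$, so $\tau=O(\log^2 n)$.

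For fixed $p$, large $q$ and $\delta\le n^{-1/6}$, Corollary 1 gives
$$\delta^2\,T^\star(G,\delta)=\begin{cases}\tilde\Theta(q)&p\le2,\\ \tilde\Theta(q^{5/4})&p=3,\\ \tilde\Theta(q^{(p+5)/6})&p\ge4.\end{cases}$$
With two parameters, finding the best setting costs essentially no more than certifying it. From three parameters on, it costs polynomially more. For the hypercube, where $q=2$, we get $T^\star=\tilde\Theta(2^{p/6}/\delta^2)$ when $p$ is large and $\delta\le2^{-p/6}$.

### C. The worst case

**Corollary 2.** *There are absolute constants $n_0$ and $c_0>0$ such that the following holds. Let $n\ge n_0$, $3\le\gamma<n$ and $\delta\le c_0/\log n$. Then the maxima of $T^\star$ and $R^\star$, over directed graphs with at most $n$ vertices and out-degree at most $\gamma$, have the orders given in Corollary 1.*

**Proof.** The quantity $H$ is nondecreasing in $n$ and $\gamma$, so Theorem 2 gives the upper bounds.

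By Friedman's theorem [18], for every sufficiently large even $m$ there is a cubic graph on $m$ vertices whose nontrivial walk eigenvalues have modulus at most $0.95$. Let $m$ be the largest even integer with $m\lfloor\gamma/3\rfloor\le n$. Replace each vertex by $\lfloor\gamma/3\rfloor$ copies and each edge by a complete bipartite graph. This adds only zero eigenvalues. If $m$ is too small for Friedman's theorem, then $\gamma$ is of order $n$, and we use the complete graph on $\gamma+1$ vertices instead.

In both cases the size and the degree are within constant factors of $n$ and $\gamma$, and $\tau=O(\log n)$. Theorem 1 applies. $\square$

The directed graph of [1], with $C$ channels and $K$ rates, has $n=CK$ and $\gamma\le2C$. Theorem 2 applies to it, and $H\le2C/\delta^2$ whenever $K\le4C$. Theorem 1 does not apply to that graph. Its instances also do not impose the additional monotonicity in the rate that is assumed in [1].

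## VIII. Conclusion

On rapidly mixing regular graphs with $\delta\le1/(8\tau)$, we have determined the identification time and the minimax regret of graphically unimodal bandits up to polylogarithmic factors. Two conclusions follow. (a) A small degree does not by itself make the search as cheap as the certification. At bounded degree the ratio is $\min\{n^{1/6},1/\delta\}$. (b) Varying the precision of measurements saves a polynomial factor over averaging the queries of a noiseless search. The optimal order on an individual slowly mixing graph can be smaller than $H$, and it is not determined here.

## References

[1] R. Combes and A. Proutiere, "Dynamic rate and channel selection in cognitive radio systems," arXiv:1402.5666, 2014.

[2] R. Combes and A. Proutiere, "Unimodal bandits: Regret lower bounds and optimal algorithms," *ICML*, 2014.

[3] J. Y. Yu and S. Mannor, "Unimodal bandits," *ICML*, 2011.

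[4] S. Paladino, F. Trovò, M. Restelli and N. Gatti, "Unimodal Thompson sampling for graph-structured arms," *AAAI*, 2017.

[5] C. Trinh, E. Kaufmann, C. Vernade and R. Combes, "Solving Bernoulli rank-one bandits with unimodal Thompson sampling," *ALT*, 2020.

[6] H. Saber, P. Ménard and O.-A. Maillard, "Indexed minimum empirical divergence for unimodal bandits," *NeurIPS*, 2021.

[7] R. Poiani, M. Jourdan, E. Kaufmann and R. Degenne, "Best-arm identification in unimodal bandits," *AISTATS*, 2025.

[8] D. Aldous, "Minimization algorithms and random walk on the $d$-cube," *Annals of Probability*, vol. 11, 1983.

[9] S. Aaronson, "Lower bounds for local search by quantum arguments," *SIAM Journal on Computing*, vol. 35, 2006.

[10] S. Zhang, "New upper and lower bounds for randomized and quantum local search," *STOC*, 2006.

[11] S. Brânzei, D. Choo and N. Recker, "The sharp power law of local search on expanders," *SODA*, 2024.

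[12] S. Brânzei and N. Recker, "Spectral lower bounds for local search," arXiv:2403.06248, 2024.

[13] S. Brânzei, I. Panageas and D. Paparas, "The query complexity of local search in rounds on general graphs," arXiv:2601.13266, 2026.

[14] E. Even-Dar, S. Mannor and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *JMLR*, vol. 7, 2006.

[15] D. Foster, S. Kakade, J. Qian and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487, 2021.

[16] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, vol. 199, 2023.

[17] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[18] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Memoirs of the AMS*, vol. 195, 2008.

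## Appendix

### Proof of Theorem 1

We prove the following statement under the assumptions of the theorem.

**Proposition 1.** *Let $t$ be an integer with $0\le t\le T_0$, and let $\beta=\frac1{200}\min\{1,\sqrt{n/(t+1)}\}$. There is a random vector $\nu\in\mathcal U_G(\delta)$, with all suboptimal gaps at least $\beta$, that has the following property. Any algorithm that observes at most $t$ Bernoulli rewards with means $\nu$ names the best arm with probability at most $1/2$.*

Taking $t=\lfloor T_0\rfloor$ gives $T^\star\ge T_0$. For the regret, take $t+1=\min\{T,\lfloor T_0\rfloor+1\}$. Each of the first $t+1$ plays is based on at most $t$ observations, so it is suboptimal with probability at least $1/2$. The regret averaged over $\nu$ is therefore at least $\beta(t+1)/2=\psi_n(t+1)/400$. This proves the theorem.

To prove the proposition we may assume that the algorithm is deterministic. For $\mu\in[1/4,3/4]^V$, let $Q_\mu$ be the law of its observations, and let $N_\mu(v)$ be the expected number of plays of $v$. The Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. By the chain rule, for $\mu,\mu'\in[1/4,3/4]^V$,
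$$\mathrm{KL}(Q_\mu\|Q_{\mu'})\le6\sum_vN_\mu(v)\,(\mu(v)-\mu'(v))^2. \tag{3}$$

Define $u(x,v)=\sum_{r=1}^\tau P^r(x,v)$. This bounds the probability that a walk from $x$ visits $v$ at one of the times $1,\dots,\tau$. The matrix $P$ is doubly stochastic with entries at most $1/\gamma$, so
$$u(x,v)\le\tau/\gamma,\qquad \sum_xu(x,v)=\tau. \tag{4}$$
Fix a vertex $o$ and write $\ell=\ell(\delta)$. Note that $\tau\ge3$, since $n\ge10$.

**Case 1: $\ell<256\tau^2$.**

Run a random walk of length $\tau$ from $o$, and let $X$ be its endpoint. Give every vertex $v$ the label $-\operatorname{dist}(v,o)$. Give the vertex visited at time $r$ the additional label $r$, for $0\le r\le\tau$. Let $f(v)$ be the largest label of $v$.

If $v\ne X$, each label of $v$ is exceeded by one at a neighbor. That neighbor is either the next vertex of the walk or a vertex closer to $o$. Hence
$$\nu=\tfrac12+\delta f+\beta\mathbf 1_{\{X\}}$$
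belongs to $\mathcal U_G(\delta)$. Its best arm is $X$, its gaps are at least $\beta$, and its values lie in $[1/4,3/4]$.

Let $\mu_0=\frac12-\delta\operatorname{dist}(\cdot,o)$. The walk raises $f$ by at most $2\tau$, and only at vertices visited at times $1,\dots,\tau$. By (1) and (4),
$$\mathbb E\,(\nu(v)-\mu_0(v))^2\le 8\delta^2\tau^3/\gamma+6\beta^2/n .$$
Since $t\le256\cdot10^{-6}\gamma/(\delta^2\tau^3)$, inequality (3) gives
$$\mathbb E\,\mathrm{KL}(Q_{\mu_0}\|Q_\nu)\le48\cdot256\cdot10^{-6}+36/200^2<1/16 .$$
Under $\mu_0$ the output is independent of $X$, so it equals $X$ with probability at most $3/n$. We apply Pinsker's inequality to the joint law of the walk and the observations. The success probability under $\nu$ is at most $3/n+\sqrt{1/32}\le1/2$.

**Case 2: $\ell\ge256\tau^2$.**

Now $\ell>1$, so (2) gives $\gamma^2\ell^4\le n$, $\gamma\ell^6\le n$ and $\ell\delta\le1$. Set
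$$L=\lfloor\ell/(16\tau)\rfloor,\qquad B=\gamma+\tau L^2 .$$
Then $L-1\ge\ell/(32\tau)$ and $2L\tau\delta\le1/8$. Also
$$\gamma L^4B/n\le(16\tau)^{-4}+\tau(16\tau)^{-6}\le2(16\tau)^{-4},$$
which implies
$$\frac{162\,L^3B\tau^3}{n}\le\frac1{\gamma L}. \tag{5}$$

*(i) Decoys.* A *spider* at $x$ consists of $B$ independent random walks of length $\tau$ started at $x$, called its legs. Let $Y_1,\dots,Y_B$ be their endpoints. Call the spider *balanced* if, for every $v$,
$$\frac1B\,\#\{\text{legs that visit }v\text{ at a time in }1,\dots,\tau\}\le\frac{4\tau}\gamma, \tag{6}$$
$$\frac1B\sum_{i=1}^Bu(Y_i,v)\le\frac{6\tau}n+\frac{2\tau^2}{\gamma B}. \tag{7}$$

If $Z$ is a sum of independent variables with values in $[0,1]$, then $\mathbb Ee^Z\le e^{2\mathbb EZ}$. Hence $\mathbb P(Z>2\mathbb EZ+2\tau)\le e^{-2\tau}\le n^{-2}$. We apply this to two sums:

- the count in (6), whose mean is at most $B\tau/\gamma$, where $B\ge\gamma$;
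- the sum $\sum_i(\gamma/\tau)u(Y_i,v)$, whose mean is at most $3B\gamma/n$ by (1) and (4).

A union bound shows that a spider is balanced with probability at least $1-2/n\ge1/2$. Conditioning on balance therefore at most doubles the probability of any event.

*(ii) The instance.* Let $X_0=o$, and let $\Sigma_0$ be a spider at $X_0$ conditioned to be balanced. For $j=0,\dots,L-1$, do the following with fresh randomness.

- Choose a leg of $\Sigma_j$ uniformly.
- Extend it by $\tau$ further random walk steps. The vertices reached in these steps form the $j$-th *stalk*.
- Let $\Gamma_j$ be the resulting walk of length $2\tau$, and let $X_{j+1}$ be its endpoint.
- Let $\Sigma_{j+1}$ be a spider at $X_{j+1}$ conditioned to be balanced.

Let $\mathcal F_j$ be generated by $\Sigma_0,\Gamma_0,\dots,\Gamma_{j-1},\Sigma_j$. Define $f_j(v)$ as the largest of the following labels:

- $-\operatorname{dist}(v,o)$;
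- $2i\tau-r$, if a leg of $\Sigma_i$ is at $v$ at time $r$, where $i\le j$ and $0\le r\le\tau$;
- $2i\tau+r$, if $\Gamma_i$ is at $v$ at time $r$, where $i<j$ and $0\le r\le2\tau$.

Every label is exceeded by one at a neighboring vertex, except the label $2j\tau$ at $X_j$. For the first type we move toward $o$, for the second toward the center of the spider, and for the third forward along $\Gamma_i$. The only labels for which this move is unavailable are the labels $2i\tau$ at $X_i$. For $i<j$, these are continued by $\Gamma_i$.

Thus every $v\neq X_j$ has a neighbor $v'$ with $f_j(v')\ge f_j(v)+1$. Also $-\tau\le f_j\le2L\tau$. Define
$$\mu_j=\tfrac12+\delta f_j,\qquad \nu=\mu_L+\beta\mathbf 1_{\{X_L\}} .$$
These vectors lie in $\mathcal U_G(\delta)\cap[1/4,3/4]^V$. The best arm of $\nu$ is $X_L$, and its gaps are at least $\beta$.

*(iii) Later stages are hard to predict.* By (1), the stalk ensures that
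$$\mathbb P(X_i=x\mid\mathcal F_{i-1})\le3/n\qquad(1\le i\le L). \tag{8}$$
An unconditioned spider at $x$ contains $v$ with probability at most $\mathbf 1\{x=v\}+Bu(x,v)$. The sum of this bound over $x$ is at most $2B\tau$. With (8) and the factor two for conditioning, we get
$$\mathbb P(v\in\Sigma_i\mid\mathcal F_{i-1})\le12B\tau/n. \tag{9}$$
Given $\mathcal F_{i-1}$ and $X_i$, the endpoint of the chosen leg of $\Sigma_i$ takes each value with probability at most $6/n$. By (4), the $i$-th stalk then contains $v$ with probability at most $6\tau/n$.

Let $j<l\le L$. If $f_l(v)\ne f_{j+1}(v)$, then $v$ lies in a spider or a stalk of index at least $j+1$. Given $\mathcal F_j$, this has probability at most $18LB\tau/n$. Any difference of labels is at most $3L\tau$. By (5),
$$\mathbb E\big[(f_l(v)-f_{j+1}(v))^2\mid\mathcal F_j\big]\le\frac{162L^3B\tau^3}n\le\frac1{\gamma L}. \tag{10}$$

*(iv) The next stage is hard to predict.* Suppose that $v$ lies neither in the $j$-th stalk nor in $\Sigma_{j+1}$. Then $f_{j+1}(v)\neq f_j(v)$ only if the chosen leg visits $v$ at a time in $1,\dots,\tau$. In that case $v$ already had a label of at least $2j\tau-\tau$ from $\Sigma_j$, so the change is at most $2\tau$.

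For any other $v$, the change is at most $3L\tau$. Using (6), (7) and (9), and then $B\ge\tau L^2$ and (5), we obtain
$$\mathbb E\big[(f_{j+1}(v)-f_j(v))^2\mid\mathcal F_j\big]\le\frac{16\tau^3}\gamma+9L^2\tau^2\Big(\frac{6\tau}n+\frac{2\tau^2}{\gamma B}+\frac{12B\tau}n\Big)\le\frac{35\tau^3}\gamma. \tag{11}$$

*(v) Conclusion.* We apply Lemma 1 below with $X=X_L$. By (8), (10) and (11), we may take
$$a=\frac{35\delta^2\tau^3}\gamma,\qquad b=\frac{2\delta^2}{\gamma L}+\frac{6\beta^2}n,\qquad p=\frac3n .$$
It remains to check the two conditions on $t$. First,
$$tb\le64\cdot10^{-6}/\tau^4+6/200^2\le1/2000 .$$

Second, $L\le n$ gives $k=\lceil\log_2L\rceil+4\le4\tau$. Hence $(L-1)/k\ge\ell/(128\tau^2)\ge2$. Also $\delta\le1/(256\tau^2)$ gives $1/(24a)=\gamma/(840\delta^2\tau^3)\ge1$. Each integer part loses at most a factor two, so
$$\Big\lfloor\frac{L-1}k\Big\rfloor\Big\lfloor\frac1{24a}\Big\rfloor\ge\frac{\ell}{256\tau^2}\cdot\frac{\gamma}{1680\,\delta^2\tau^3}\ge T_0\ge t .$$
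The lemma bounds the success probability by $3/n+1/5\le1/2$. $\square$

### Proof of Theorem 2

The letter $c$ denotes absolute constants that may change from line to line.

*(i) The good event.* For the attempt with guess $\eta$, fix a set $V_\eta$ of $\lceil n/(\gamma\ell^3)\rceil$ arms with the largest means. Let $\mathcal E$ be the event that every completed measurement has error at most its precision, and that every sample drawn in phase 3 meets the corresponding set $V_\eta$.

By Hoeffding's inequality, each measurement is inaccurate with conditional probability at most $2e^{-2\lambda}$. Each sample misses $V_\eta$ with probability at most $e^{-2\lambda}$. At most $T$ measurements and $T$ attempts are started, so
$$\mathbb P(\mathcal E^c)\le3Te^{-2\lambda}\le1/(4T).$$
We assume $\mathcal E$ from now on. We will use two facts repeatedly. A measurement at precision $\varepsilon'\le1$ takes at most $2\lambda/\varepsilon'^2$ rounds. Each successful step raises the mean of the current arm by at least $\eta/5$.

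*(ii) Pruning.* Let $U=\{v:\Delta(v)\le4\cdot2^{-\kappa}\}$. We claim that
$$U\subset A\subset\{v:\Delta(v)\le8\cdot2^{-\kappa}\},\qquad \Delta(z)\le2\cdot2^{-\kappa}. \tag{12}$$
This is clear for $\kappa=0$. At each later level, $v^\star$ is active by induction, so the largest estimate is within $2^{-\kappa}$ of $\mu(v^\star)$. The deletion rule then gives (12). After phase 1 we have $n4^{\kappa+1}>H(\eta)$, so
$$\Delta(v)\le16\sqrt{n/H(\eta)}\qquad\text{for all }v\in A. \tag{13}$$

We also have $\varepsilon\le2^{-\kappa}$. For $\kappa=0$ this follows from $\ell\le1/\eta$. For $\kappa\ge1$, we use $\gamma\ell^3\le n$ and $n4^\kappa\le H(\eta)$ to get $\varepsilon^2=\gamma\ell^3/H(\eta)\le4^{-\kappa}$.

*(iii) Sampling.* Let $x_0$ be the arm selected in phase 3. Its gap is at most $\Delta(z)+2\varepsilon$, so $x_0\in U$. Define
$$S=\{v:\mu(v)>y+\varepsilon\}.$$
Every arm of $S$ is better than $x_0$, so $S\subset U\subset A$. No drawn arm lies in $S$, because its estimate would have exceeded $y$. Some drawn arm lies in $V_\eta$, so $S$ is a proper subset of $V_\eta$. Therefore
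$$|S|\le\frac n{\gamma\ell^3}. \tag{14}$$

After $i\ge25\ell$ successful steps from $x_0$, we have $\varepsilon_i\ge\varepsilon$ and
$$\mu(x)\ge y-\varepsilon+5\varepsilon_i\ge y+4\varepsilon_i. \tag{15}$$
In particular $x\in S$ at the start of phase 5.

In phase 5(a), every candidate lies in $S$. By (15), every neighbor at least as good as $x$ is a candidate. Similarly, in phase 5(b) every marked arm lies in $S$, and every measured arm with mean at least $y+4\varepsilon$ is marked.

It follows that the current arm always lies in $U$. This is also true in phase 2, which starts from $z$. Hence every arm better than the current arm is active.

*(iv) Length of an attempt.* We show that phases 2 to 6 take at most $c\lambda^2H(\eta)$ rounds, whether or not $\eta\le\delta$. A plain step takes at most $c\lambda\gamma/\eta^2$ rounds, and so does phase 6.

- Phase 2 makes at most $5/\eta+1\le6\ell$ steps.
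- Phase 3 takes at most $4\lambda\gamma\ell^3\cdot2\lambda/\varepsilon^2=8\lambda^2H(\eta)$ rounds.
- Phase 4 and the end of phase 5(b) make $O(\ell)$ steps.
- In phase 5(a), (14) gives $|S|\le\gamma\ell$. The measurements inside steps therefore take at most $50\lambda H(\eta)$ rounds. Since $i\eta/5\le1$, we have $\varepsilon_i\le1$. The screening thus takes at most $\sum_{i\ge25}2\lambda\gamma/\varepsilon_i^2\le c\lambda\gamma/\eta^2$ rounds.
- Phase 5(b) is reached only if $\ell<1/\eta$ and $n>\gamma^2\ell^4$. Then (2) forces $n\le\gamma\ell^6$, so $|S|\le\ell^3$. The flood takes at most $(1+\gamma\ell^3)\cdot2\lambda/\varepsilon^2\le4\lambda H(\eta)$ rounds.

*(v) Correctness.* If phase 6 commits to $x$, then $x$ is better than all its active neighbors. Every arm better than $x$ is active, so $x$ has no better neighbor. Hence $x=v^\star$.

Now suppose that $\eta\le\delta$. If $x\ne v^\star$, a neighbor better by at least $\eta$ is among the candidates, so the step succeeds. Thus a step can fail only at $v^\star$. This covers every way of reaching phase 6 except the completion of phase 5(b).

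In phase 5(b), consider an increasing path from the initial arm to $v^\star$. All its arms are active and have mean at least $y+4\varepsilon$, so all of them are eventually marked. The marked arm with the largest estimate then has gap at most $2\varepsilon=10\ell\cdot\eta/5$. The final $\lceil10\ell\rceil$ steps therefore reach $v^\star$.

In all cases phase 6 is entered with $x=v^\star$. Its test succeeds because all other gaps are at least $\eta$.

So every attempt that is started has $\eta>\delta/2$, and hence $H(\eta)\le8H(\delta)$. We also have $H(\eta/2)\ge4H(\eta)$. Pruning at level $\kappa$ takes at most $2\lambda n4^\kappa$ rounds, with $n4^\kappa\le8H(\delta)$. Summing two geometric series bounds the number of uncommitted rounds by $c\lambda^2H(\delta)$. This proves the first claim. The bound on $T^\star$ follows by taking $T$ to be a large constant multiple of $H(\delta)\log^2(4H(\delta))$.

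*(vi) Regret.* Let $T'=\min\{T,H(\delta)\}$. On $\mathcal E$, at most $c\lambda^2T'$ rounds incur regret, so the regret is at most $c\lambda^2T'$.

For the other bound, we divide these rounds into batches. Pruning at level $\kappa$ is a batch of scale $M=n4^\kappa$. Phases 2 to 6 of an attempt form a batch of scale $M=H(\eta)$. A batch of scale $M$ has at most $c\lambda^2M$ rounds. By (12) and (13), each of these rounds has gap at most $16\sqrt{n/M}$.

The batches with $M\ge T'$ contribute at most $c\lambda^2T'\cdot16\sqrt{n/T'}$ in total. A batch with $M<T'$ contributes at most $c\lambda^2\sqrt{nM}$. The scales in each of the two families grow by a factor of at least four, so these contributions sum to at most $c\lambda^2\sqrt{nT'}$.

Finally, the event $\mathcal E^c$ adds at most $1/4\le\psi_n(T')$ to the expected regret. $\square$

### A change-of-measure result

The following lemma concerns an instance built in $L$ stages. Roughly, if each stage takes $1/a$ observations to detect and later stages are nearly invisible, then the stages have to be discovered in order.

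**Lemma 1.** *Let $\mu_0,\dots,\mu_L$ be random vectors in $[1/4,3/4]^V$ adapted to a filtration $(\mathcal F_j)_{0\le j\le L}$. Let $\nu\in[1/4,3/4]^V$ and $X\in V$ be $\mathcal F_L$-measurable. Suppose that almost surely, for all $v$ and all $0\le j<L$,*
$$\mathbb E\big[(\mu_{j+1}(v)-\mu_j(v))^2\mid\mathcal F_j\big]\le a, \tag{16}$$
$$\mathbb E\big[(\xi(v)-\mu_{j+1}(v))^2\mid\mathcal F_j\big]\le b\qquad\text{for each }\xi\in\{\mu_{j+2},\dots,\mu_L,\nu\}, \tag{17}$$
*and that $\mathbb P(X=v\mid\mathcal F_{L-1})\le p$. Let $k=\lceil\log_2L\rceil+4$, and suppose that*
$$t\le\Big\lfloor\frac{L-1}k\Big\rfloor\Big\lfloor\frac1{24a}\Big\rfloor,\qquad tb\le\frac1{2000}.$$
*Then any algorithm that observes at most $t$ Bernoulli rewards with means $\nu$ outputs $X$ with probability at most $p+1/5$.*

**Proof.** We may assume that the algorithm is deterministic and makes exactly $t$ plays. Divide the rounds into at most $\lfloor(L-1)/k\rfloor$ consecutive blocks, each of length at most $1/(24a)$.

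Consider an *auxiliary experiment* in which the rewards in block $m=1,2,\dots$ have means $\mu_{mk}$. It uses only $\mathcal F_{L-1}$-measurable vectors, so its output equals $X$ with probability at most $p$. We bound its divergence from the real experiment block by block.

We need one inequality. Let $Q,Q'$ be laws on a finite set, and let $0\le\Phi\le M$. Pointwise, $Q'\le2Q+2(\sqrt{Q'}-\sqrt Q)^2$. Since $\sum(\sqrt{Q'}-\sqrt Q)^2\le\mathrm{KL}(Q\|Q')$, we get
$$Q'[\Phi]\le2\,Q[\Phi]+2M\,\mathrm{KL}(Q\|Q'), \tag{18}$$
where $Q[\Phi]$ is the expectation of $\Phi$ under $Q$.

Fix block $m$. Let $q$ be its length, and set $i=(m-1)k$. In the auxiliary experiment, condition on $\mathcal F_i$ and on the observations made before the block. These observations depend on the instance only through $\mathcal F_i$. Hence (16) and (17) remain valid for $j\ge i$. In the next two paragraphs, $\mathbb E$ includes this conditioning.

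For $i\le j\le i+k$, let $Q_j$ be the law of the observations of the block if its rewards had means $\mu_j$. Let $N_j(v)$ be the corresponding expected number of plays of $v$. Both are $\mathcal F_j$-measurable. With $v_1,\dots,v_q$ denoting the arms played in the block, define
$$w_j(v)=\mathbb E\big[(\mu_{j+1}(v)-\mu_j(v))^2\mid\mathcal F_j\big],\qquad \Phi_j=\sum_{s=1}^qw_j(v_s),\qquad \varphi_j=\mathbb E\,Q_j[\Phi_j].$$
By (16), $0\le\Phi_j\le1/24$. For $j>i$, we condition on $\mathcal F_{j-1}$ and use (17) and (3) respectively:
$$\mathbb E\,Q_{j-1}[\Phi_j]=\mathbb E\sum_vN_{j-1}(v)\,\mathbb E[w_j(v)\mid\mathcal F_{j-1}]\le qb,$$
$$\mathbb E\,\mathrm{KL}(Q_{j-1}\|Q_j)\le6\,\mathbb E\sum_vN_{j-1}(v)\,w_{j-1}(v)=6\varphi_{j-1}.$$
Now apply (18) with $Q=Q_{j-1}$, $Q'=Q_j$ and $\Phi=\Phi_j$, and take expectations. This gives $\varphi_j\le2qb+\varphi_{j-1}/2$. Since $\varphi_i\le1/24$, at $J=i+k$ we obtain
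$$\varphi_J\le4qb+2^{-k}/24 .$$

In this block, the auxiliary experiment uses $\mu_J$ and the real one uses $\nu$. We have
$$(\nu-\mu_J)^2\le2(\mu_{J+1}-\mu_J)^2+2(\nu-\mu_{J+1})^2.$$
By (3) and (17), the expected conditional divergence in the block is therefore at most
$$6\,\mathbb E\sum_vN_J(v)(\nu(v)-\mu_J(v))^2\le12\varphi_J+12qb\le60qb+2^{-k-1}.$$

The instance has the same law in both experiments. By the chain rule, the divergence of the auxiliary joint law of instance and observations from the real one is at most
$$60tb+L\,2^{-k-1}\le\frac3{100}+\frac1{32}<\frac1{16}.$$
By Pinsker's inequality, the probabilities of outputting $X$ in the two experiments differ by at most $\sqrt{1/32}<1/5$. $\square$
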